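\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\R{{\sf R}}
\def\J{{\sf J}}
\def\Z{{\sf Z}}
\def\id{{\rm I}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\neff{n_{\rm eff}}
\def\bopt{\beta^{\rm opt}}
\def\mmse{{\rm mmse}}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\Ent{{\rm Ent}}
\def\dist{{\rm dist}}
\def\cF{{\cal F}}
\def\<{\langle}
\def\>{\rangle}

\title{The Minimax Power of Tests in High-Dimensional Regression\\ under Gaussian Designs: Linear Sparsity and Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
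We study tests for one coefficient in a linear regression with $n$ observations, $p$ Gaussian covariates of known covariance $\Sigma$, and at most $s_0$ non-zero coefficients. Javanmard and Montanari bounded the minimax power by that of an oracle. For $\Sigma=\id$ and $n,p,s_0$ proportional, they showed that the debiased Lasso meets this bound up to a constant factor in the size of the coefficient.

We determine the minimax power in the proportional regime, for every well-conditioned $\Sigma$ and every coordinate $i$. It is the power of a two-sided $z$-test with variance $\sigma^2(\Sigma^{-1})_{ii}/(n-\R)$, where $\sigma^2$ is the noise variance and $\sigma^2\R$ is the minimax risk for estimating the mean of the response vector. The result is non-asymptotic, with an error polynomially small in $n$. A single p-value, valid in finite samples, attains this power without knowledge of $s_0$ or $\sigma$.

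For standard designs, the limiting power lies strictly between the two earlier bounds. In an explicit range of sample sizes it is approached in polynomial time along converging sequences of instances.
\end{abstract}

\section{Introduction}

Suppose that we observe $X\in\reals^{n\times p}$, with i.i.d.\ rows $x_k\sim\normal(0,\Sigma)$, together with
\begin{equation}\label{eq:model}
y=X\theta+w,\qquad w\sim\normal(0,\sigma^2\id_n),
\end{equation}
where $w$ is independent of $X$ and $\|\theta\|_0\le s_0$. We wish to test $H_{0,i}:\theta_i=0$ at level $\alpha$ against $|\theta_i|\ge\mu$. The regime of main interest is
\[
s_0/p\to\eps,\qquad n/p\to\delta,\qquad \mu=\mu_0\sigma/\sqrt n .
\]
Here the other coefficients cannot be estimated consistently, and this reduces the power of every test. It is convenient to express power through that of the two-sided $z$-test,
\[
G(\alpha,x)\equiv\prob\{|Z+x|\ge\Phi^{-1}(1-\alpha/2)\},\qquad Z\sim\normal(0,1).
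\]
For $\Sigma=\id$, Javanmard and Montanari \cite{JM} obtained two bounds.
\begin{itemize}
\item The limiting worst-case power of any test is at most $G(\alpha,\mu_0\sqrt{1-\eps/\delta})$ \cite[Theorem 2.3]{JM}. This is the power of an oracle that knows which of the other coefficients are non-zero.
\item Along converging sequences of instances, a debiased Lasso test has limiting power at least $G(\alpha,\mu_0\sqrt{(1-M(\eps)/\delta)_+})$ \cite[Theorem 3.3]{JM}. Here $M(\eps)$ is the minimax risk of soft thresholding, and $M(\eps)\sim2\eps\log(1/\eps)$ as $\eps\to0$.
\end{itemize}
The first bound charges $s_0$ observations for the nuisance parameters, and the second charges $pM(\eps)$. This leaves the following question.
\begin{itemize}
\item[{\sf Q:}] \emph{How many observations do the nuisance parameters really cost, and what is the answer for correlated designs?}
\end{itemize}
We show that the cost is the minimax risk for estimating $X\theta$, in units of $\sigma^2$. The results are organized as follows.
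\begin{description}
\item[Section \ref{sec:minimax}: The minimax power.] Theorem \ref{thm:main} gives matching upper and lower bounds in finite samples. In the proportional regime it only requires the eigenvalues of $\Sigma$ to be bounded above and below.
\item[Section \ref{sec:std}: Standard designs.] We evaluate the limit, and show that neither bound of \cite{JM} is sharp for any $0<\eps<\min(1,\delta)$. We also give a polynomial-time test that improves on the second bound.
\item[Section \ref{sec:nstd}: Nonstandard designs.] We describe the optimal test, which uses neither $s_0$ nor $\sigma$. It detects coefficients of order $\sigma/\sqrt n$ whenever $\delta>\eps$.
\end{description}
Section \ref{sec:disc} discusses limitations, and Section \ref{sec:proofs} contains the proofs.

\subsection{Further related work}

Debiased estimators were also developed in \cite{ZZ,GBRD,JMci}. For known $\Sigma$, the variance $\sigma^2(\Sigma^{-1})_{ii}/n$ is attainable when $s_0\log(ep/s_0)=o(n)$ and $s_0=o(p)$ \cite{JM18,BZ22}. Van de Geer \cite{vdG} showed that a smaller variance is sometimes possible if $\theta$ is very sparse and $\Sigma^{-1}e_i$ is not sparse. The minimax results of \cite{CG,XH} determine rates, up to constants or logarithms.

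In the proportional regime, the distribution of debiased estimators is now understood uniformly over the signal \cite{MM} and for correlated designs \cite{CMW,BZ23}. Our test statistic has the form of the exact leave-one-out test of Celentano, Montanari and Wei \cite{CMW} and of the distilled conditional randomization test \cite{CFJL,LKJR}. Wang and Janson \cite{WJ} and Katsevich and Ramdas \cite{KR} computed the power of such tests and related it to the error of the underlying fit. These papers are the closest to ours. Their power formulas concern particular fits, such as the Lasso, and do not determine the best worst-case power over all tests.

We borrow several tools. The relations between entropy and estimation error come from \cite{Costa,GSV,PP,VW,PW}. Perturbing the noise or revealing a little side information is a familiar device in Bayesian inference \cite{BKMMZ}. Lemma \ref{lem:lan} uses a second-moment argument in the manner of \cite{DF}, and Lemma \ref{lem:round} is a sparse mixture calculation of the kind used in \cite{CL,ITV}. Section \ref{sec:std} relies on the replica formula of \cite{RP,BKMMZ} and on message passing with minimax denoisers \cite{DJM}. The threshold $\delta=\eps$ appears in \cite{WV} for the recovery of i.i.d.\ signals.

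\subsection{Notations}

We write $\Omega=\Sigma^{-1}$, $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th basis vector. The matrix $X_T$ consists of the columns in $T$, and $X_{-i}$ omits column $i$. Differential and Shannon entropies are denoted by $h$ and $\Ent$. We set
\[
K_s=\{\theta\in\reals^p:\|\theta\|_0\le s\},\qquad K^i_s=\{\theta\in K_s:\theta_i=0\}.
\]
The function $G(\alpha,x)$ is concave in $\alpha$, vanishes at $\alpha=0$, and is non-decreasing and $1$-Lipschitz in $x\ge0$.

\section{Minimax formulation}\label{sec:minimax}

\subsection{Minimax power and effective sample size}

We use the criterion of \cite{JM}.

\begin{definition}
The \emph{minimax power} is
\[
1-\bopt_i(\alpha;\mu)=\sup_\varphi\ \inf\{\E_\theta\varphi:\ \theta\in K_{s_0},\ |\theta_i|\ge\mu\},
\]
where the supremum is over randomized tests $\varphi(y,X)$ with $\E_\theta\varphi\le\alpha$ for all $\theta\in K^i_{s_0}$. The tests may depend on $\Sigma,\sigma,s_0,\mu$, and expectations are over $X$ and $w$.
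\end{definition}

\begin{definition}
For a set $K\subseteq\reals^p$ closed under positive scaling (a \emph{cone}), let
\[
\R(K)=\frac1{\sigma^2}\inf_{\widehat m}\sup_{\theta\in K}\E_\theta\|\widehat m(y,X)-X\theta\|^2,\qquad \J(K)=n-\R(K).
\]
The \emph{effective sample size} is $\neff=\J(K_{s_0})$.
\end{definition}

These quantities lie in $[0,n]$ and, by scaling, do not depend on $\sigma$.

\subsection{Characterization of the minimax power}

Fix a constant $L\ge2$, as large as desired. We assume that
\begin{equation}\label{eq:A}
L^{-1}\id\preceq\Sigma\preceq L\,\id,\qquad 1\le s_0\le\min\{p,(1-L^{-1})n\},\qquad s_0\log(ep/s_0)\le Ln,
\end{equation}
and denote by $\bar s$ the largest value of $s_0$ allowed by \eqref{eq:A}.

\begin{thm}\label{thm:main}
There are $C,c>0$, depending only on $L$, such that the following holds under \eqref{eq:A}. For $i\in[p]$, $\alpha\in[1/L,1)$ and $\mu>0$, let
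\[
G_*=G\Big(\alpha,\ \frac\mu\sigma\sqrt{\frac{\neff}{\Omega_{ii}}}\,\Big),\qquad \omega=\frac{\|\Omega e_i\|_1}{s_0}.
\]
\begin{itemize}
\item[$(a)$] If $\mu\le L\sigma/\sqrt n$, then $1-\bopt_i(\alpha;\mu)\le G_*+C\omega^c$.
\item[$(b)$] There is a statistic $P_i(y,X)$, not depending on $s_0,\sigma,\alpha,\mu$, with two properties. It is a valid p-value: $\prob_\theta(P_i\le x)\le x$ for all $x\in[0,1]$, all $\sigma>0$ and all $\theta\in\reals^p$ with $\theta_i=0$. Further,
\[
\prob_\theta(P_i\le\alpha)\ge G_*-Cn^{-c}\qquad\text{for all $\theta\in K_{s_0}$ with $|\theta_i|\ge\mu$.}
\]
\end{itemize}
\end{thm}

We always have $\omega\le L\sqrt p/s_0$. When $n,p,s_0$ are proportional, the theorem therefore gives, for every well-conditioned covariance and every coordinate,
\begin{equation}\label{eq:exact}
1-\bopt_i\Big(\alpha;\frac{\mu_0\sigma}{\sqrt n}\Big)=G\Big(\alpha,\ \mu_0\sqrt{\frac{\neff}{n\,\Omega_{ii}}}\,\Big)+O(n^{-c/2}).
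\end{equation}
Tests that know $s_0$ and $\sigma$, and need only be valid for sparse vectors, do no better than $P_i$ up to this error.

\subsection{Proof outline}

Regress column $i$ on the others at the population level. That is, define
\[
u=\frac{X\Omega e_i}{\sqrt{\Omega_{ii}}},\qquad \gamma=e_i-\frac{\Omega e_i}{\Omega_{ii}},\qquad t=\frac{\theta_i}{\sigma\sqrt{\Omega_{ii}}},\qquad \theta^\circ=\theta-\theta_ie_i .
\]
Then $u\sim\normal(0,\id_n)$ is independent of $X_{-i}$, $\gamma_i=0$, and
\begin{equation}\label{eq:orth}
y=X(\theta^\circ+\theta_i\gamma)+\sigma z,\qquad z\equiv tu+w/\sigma .
\end{equation}
For a vector $r=r(y,X_{-i})$, let $\Z(r)=\<u,r\>/\|r\|$. If $r=0$, we replace it by a fixed non-zero vector.

\begin{lemma}\label{lem:Z}
Conditionally on $(y,X_{-i})$,
\[
\Z(r)\sim\normal\Big(\frac{t}{1+t^2}\frac{\<z,r\>}{\|r\|},\ \frac1{1+t^2}\Big).
\]
In particular, $\Z(r)\sim\normal(0,1)$ under $H_{0,i}$.
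\end{lemma}
\begin{proof}
By \eqref{eq:orth}, conditioning on $(y,X_{-i})$ is the same as conditioning on $(z,X_{-i})$. The conditional law of $u$ is then $\normal(tz/(1+t^2),\id/(1+t^2))$.
\end{proof}

Since $\<z,r\>^2/\|r\|^2=\|z\|^2-\dist(z,\reals r)^2$, a good test needs a good estimate of the noise. The definition of $\R$ controls only the expected error, and only for known $s_0$ and $\sigma$. The next proposition controls the upper tail of the error and removes this knowledge.

\begin{propo}\label{pro:univ}
Assume \eqref{eq:A} and fix $L_1\ge1$. There is a function $r^\circ(y,X_{-i})$ such that
\[
\E_\theta\big(\|\sigma r^\circ-w/\sigma\|^2-\R(K^i_s)\big)_+\le C(L,L_1)\,n^{5/6}
\]
for all $s\le\bar s$, $\theta\in K^i_s$ and $\sigma\in[1,L_1]\cap n^{-1}{\mathbb Z}$.
\end{propo}

This proposition drives both parts of the theorem. For part $(b)$, it supplies the vector $r$. For part $(a)$, it forces the Bayes loss under a least favorable prior to concentrate. Scale invariance shows that this prior also has a small posterior covariance. Together, these facts reduce the testing problem for $t$ to a Gaussian shift.

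One obstacle remains: the term $\theta_i\gamma$ in \eqref{eq:orth} is dense and could itself reveal $\theta_i$. We cancel it with a random sparse vector that has the same mean.

\section{Hypothesis testing for standard Gaussian designs}\label{sec:std}

In this section $\Sigma=\id$, $s_0/p\to\eps$ and $n/p\to\delta$, with $0<\eps<\min(1,\delta)$.

\subsection{Asymptotic analysis}

Let $\cF_\eps$ be the set of laws $\nu$ on $\reals$ with finite fourth moment and $\nu(\{0\})\ge1-\eps$. Let $I_\nu(q)$ and $\mmse_\nu(q)=2I_\nu'(q)$ be the mutual information and the minimum mean square error in the channel $Y=\sqrt q\,\Theta+Z$, $\Theta\sim\nu$. Define
\[
\Psi_\nu(q)=I_\nu(q)+\frac\delta2(q-\log q),\qquad
q_*=\inf\{q>0:\ q\text{ minimizes $\Psi_\nu$ for some }\nu\in\cF_\eps\},
\]
where minimizers are global. Combining Theorem \ref{thm:main} with the known replica formula gives the following.

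\begin{thm}\label{thm:std}
We have $\neff/n\to q_*$. Hence, for all $\alpha\in(0,1)$ and $\mu_0>0$,
\[
1-\bopt_i(\alpha;\mu_0\sigma/\sqrt n)\to G(\alpha,\mu_0\sqrt{q_*}).
\]
\end{thm}

To compare with \cite{JM}, let $M_*(\eps)=\sup_{\nu\in\cF_\eps}\mmse_\nu(1)$. This is the minimax risk over $\cF_\eps$ when all scalar denoisers are allowed \cite{DJM}. Set
\[
\delta_0(\eps)=\min_{\lambda\ge1}\big\{\lambda M_*(\eps)+\E[Z^2(Z^2-\lambda)_+]\big\}.
\]

\begin{coro}\label{cor:std}
For all $0<\eps<\min(1,\delta)$,
\[
\Big(1-\frac{M(\eps)}\delta\Big)_+<q_*<1-\frac\eps\delta .
\]
Moreover $q_*\ge1-M_*(\eps)/\delta$, with equality if $\delta\ge\delta_0(\eps)$.
\end{coro}

As $\eps\to0$ we have $M_*(\eps)\le M(\eps)\to0$, and so $\delta_0(\eps)\to0$. The closed form thus covers problems with $n$ much smaller than $p$.

\subsection{A polynomial-time procedure}

As in \cite{JM}, call a sequence of instances \emph{converging} if the empirical law of the entries of $\sqrt n\,\theta/\sigma$ converges weakly and in second moment.

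\begin{propo}\label{pro:amp}
Consider a converging sequence with $\|\theta\|_0\le\eps p$, and let $0<q<1-M_*(\eps)/\delta$. A fixed number of approximate message passing iterations produces $r(y,X_{-i})$ such that the test $|\Z(r)|\ge\Phi^{-1}(1-\alpha/2)$ has level exactly $\alpha$, and has power at least $G(\alpha,\mu_0\sqrt q)-o(1)$ when $|\theta_i|\ge\mu_0\sigma/\sqrt n$.
\end{propo}

This replaces $M(\eps)$ by the strictly smaller $M_*(\eps)$ in \cite[Theorem 3.3]{JM}. As there, the tuning depends on $\sigma$ and on the limiting law. For $\delta\ge\delta_0(\eps)$, the guarantee can be made arbitrarily close to the minimax power.

\section{Hypothesis testing for nonstandard Gaussian designs}\label{sec:nstd}

\subsection{Hypothesis testing procedure}

Table \ref{tab} defines the p-value of Theorem \ref{thm:main}$(b)$. The constants $L_1$ and $c_0$ depend only on $L$ and are chosen in Section \ref{sec:pfb}. The vector $r_1$ gives the optimal power. The vector $r_2$ handles large $|\theta_i|$ and uses only a vanishing share of the level.

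\begin{table}[h]
\caption{The p-value for $H_{0,i}$.}\label{tab}
\hrule\smallskip
\textbf{Input:} $y$, $X$, $\Sigma$, $L$. \qquad\textbf{Output:} $P_i$.
\begin{enumerate}
\item Let $\widehat\sigma=n^{-1/2}\min\{\|y-X\theta'\|:\theta'\in K^i_{\bar s}\}$, and let $\tau$ be the power of two in $(\widehat\sigma/4,\widehat\sigma/2]$.
\item Let $r_1=r^\circ(y/\tau,X_{-i})$, with $r^\circ$ from Proposition \ref{pro:univ}.
\item Let $\widetilde\theta$ be a least squares fit over $K^i_{\bar s}$ to the first $n_1=\lceil(n+\bar s)/2\rceil$ observations. Set $r_{2,k}=y_k-\<x_k,\widetilde\theta\>$ for $k>n_1$, and $r_{2,k}=0$ otherwise.
\item With $\eta=n^{-c_0}$, return
\[
P_i=\min\Big\{1,\ \frac{2\Phi(-|\Z(r_1)|)}{1-\eta},\ \frac{2\Phi(-|\Z(r_2)|)}{\eta}\Big\}.
\]
\end{enumerate}
\hrule
\end{table}

\subsection{Sample size needed for non-trivial power}

\begin{propo}\label{pro:costa}
For every $\Sigma\succ0$ and $1\le s_0\le\min(p,n-1)$,
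\[
(n-s_0)\Big(\frac{s_0}n\Big)^{s_0/(n-s_0)}\binom p{s_0}^{-2/(n-s_0)}\le\neff\le n-s_0 .
\]
\end{propo}

Under \eqref{eq:A}, the left side is at least $ne^{-2L^2-1}/L$. By Theorem \ref{thm:main}$(b)$, for large $n$ any prescribed power below one is reached with $\mu$ of order $\sigma/\sqrt n$. This holds for every $\delta>\eps$, whereas the guarantee of \cite{JM} needs $\delta>M(\eps)$. If $n-s_0=o(n)$, the oracle bound of \cite{JM} already excludes non-trivial power at this scale.

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with the oracle bound.}
For general $\Sigma$, the bound of \cite{JM} corresponds to the information $(n-s_0)\Sigma_{i|S}/\sigma^2$, where $\Sigma_{i|S}$ is the conditional variance of covariate $i$ given a set $S$ of fewer than $s_0$ others. Equation \eqref{eq:exact} sharpens both factors. It replaces $n-s_0$ by $\neff$, and it replaces $\Sigma_{i|S}$ by $1/\Omega_{ii}$, the conditional variance given all the other covariates. For very small $s_0$, the examples of \cite{vdG} indicate that the second replacement needs a restriction such as $\omega\to0$.

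\paragraph{Limitations.}
The covariance must be known, and the exponent $c$ is not optimized. For correlated designs we identify $\neff$ as a minimax risk and bound it, but give no scalar formula. The function $r^\circ$ comes from a minimax theorem, and we do not claim that Table \ref{tab} runs in polynomial time. Even for $\Sigma=\id$, we do not know whether an efficient test can improve on $1-M_*(\eps)/\delta$ when $q_*$ is larger.

\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ depend only on $L$ (and on $L_1$ where it appears), and may change from line to line. We may assume that $n$ exceeds such a constant, since otherwise the bounds are trivial.

\subsection{Preliminaries}

Let $m$ be a square-integrable random vector in $\reals^n$. Let $W$ be a standard Brownian motion in $\reals^n$ independent of $(m,X)$, and put $y_v=m+W_v$. Unless stated otherwise, $m=X\theta$ with $\theta$ drawn from a prior $\pi$, independently of $X$. The \emph{score} is $\psi_v=-\nabla\log p_v(y_v|X)=\E[W_v|y_v,X]/v$, where $p_v$ is the conditional density of $y_v$. Define
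\[
J_\pi(v)=\E\|\psi_v\|^2,\qquad B_\pi(v)=\E\|m-\E[m|y_v,X]\|^2,\qquad H_\pi(v)=h(y_v|X)-h(y_1|X).
\]
We use the following standard facts \cite{GSV,PP}. The function $J_\pi$ is non-increasing, and
\begin{equation}\label{eq:facts}
B_\pi(v)=nv-v^2J_\pi(v),\qquad v^2B_\pi'(v)=\E\|\Cov(m|y_v,X)\|_F^2,\qquad H_\pi(v)=\frac12\int_1^vJ_\pi(v')\,\de v' .
\end{equation}
If $(m,X,S)$ is independent of $W$, the subscript $\pi|S$ indicates that we also condition on $S$. For $v\ge1$, the variables $S,y_1,y_v$ form a Markov chain given $X$, so
\begin{equation}\label{eq:side}
H_{\pi|S}(v)-H_\pi(v)=I(S;y_1|X)-I(S;y_v|X)=I(S;y_1|y_v,X).
\end{equation}
For discrete $S$, this is at most $\Ent(S|y_v,X)$. If $\pi$ is supported on a cone $K$, then $B_\pi(v)\le v\R(K)$. Hence, for $v\ge1$,
\begin{equation}\label{eq:cone}
J_\pi(v)\ge\frac{\J(K)}v,\qquad \frac{\J(K)}2\log v\le H_\pi(v)\le\frac{v-1}2J_\pi(1).
\end{equation}
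We next record a form of the minimax theorem.

\begin{lemma}\label{lem:mm}
Consider a set of parameters $(\theta,\sigma)$ and losses $(\|\sigma r-w/\sigma\|^2-a_{\theta,\sigma})_+$ with $a_{\theta,\sigma}\ge0$. Let the rules $r$ be all functions of $(y,X)$, or all functions of $(y,X_{-i})$. If every finitely supported prior has Bayes risk at most $b$, then some rule has risk at most $b$ at every parameter.
\end{lemma}
\begin{proof}
Fix one parameter, with data law $\prob_*$. For each parameter and each $b'>b$, consider the set of rules in $L^2(\prob_*)$ with risk at most $b'$ there. It is convex. It is closed by Fatou's lemma, since all the data laws are equivalent, and so it is weakly closed. The sets for the fixed parameter are bounded, hence weakly compact. By the minimax theorem for finitely many parameters and convex loss, all finite intersections are non-empty. Thus the whole intersection is non-empty.
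\end{proof}

Taking $a_{\theta,\sigma}=0$, $\sigma=1$ and $r=y-\widehat m$, and then rescaling, we get $\sup_\pi B_\pi(v)=v\R(K)$ and $\inf_\pi J_\pi(1)=\J(K)$. Both extrema are over finitely supported priors on $K$.

\begin{lemma}\label{lem:ls}
Let $X'$ consist of $n'\ge\bar s+n/(2L)$ given rows of $X$. Let $K=K_{\bar s}$ or $K^i_{\bar s}$, and let $\theta\in K$. There is $\kappa=\kappa(\theta,X')$ with $\prob(\kappa>x)\le(C/x)^{n/(2L)}$ for all $x>0$ such that, for every $y'\in\reals^{n'}$, every minimizer $\widetilde\theta$ of $\|y'-X'\theta'\|$ over $\theta'\in K$ satisfies
\[
\|\widetilde\theta-\theta\|\le\kappa\,\|y'-X'\theta\|/\sqrt n .
\]
In particular, $\E\|\widetilde\theta-\theta\|^4\le C$ if $y'-X'\theta\sim\normal(0,v\id)$ with $v\le2$.
\end{lemma}
\begin{proof}
We have $\|X'(\widetilde\theta-\theta)\|\le2\|y'-X'\theta\|$. The vector $\widetilde\theta-\theta$ lies in the span of $\theta$ and $\bar s$ basis vectors. There are at most $\binom p{\bar s}\le e^{Ln}$ such subspaces, each of dimension $d\le\bar s+1$. For an $n'\times d$ standard Gaussian matrix \cite[Proposition A.3]{HMT},
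\[
\prob(\sigma_{\min}\le a)\le\Big(\frac{ea\sqrt{n'}}{n'-d+1}\Big)^{n'-d+1}.
\]
Apply this to $X'\Sigma^{-1/2}$ on the image under $\Sigma^{1/2}$ of each subspace. Since $n'-d+1\ge n/(2L)$, a union bound gives the first claim. The second follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Proposition \ref{pro:univ}}

We first show that, under any prior, the Bayes loss rarely exceeds the minimax risk by much.

\begin{lemma}\label{lem:conc}
Let $\pi$ be finitely supported on a cone $K\subseteq K_{\bar s}$, and let $0<\zeta\le1$. Then
\[
\E\Big(\frac1\zeta\int_1^{1+\zeta}\|\psi_v-W_v/v\|^2\,\de v-\R(K)\Big)_+\le\frac{C\sqrt n}\zeta .
\]
\end{lemma}
\begin{proof}
Let $\imath_v$ be the log-likelihood ratio of $y_v$, given $X$, between the true $\theta$ and the mixture:
\[
\imath_v=-\log\sum_{\theta'}\pi(\theta')\exp\Big\{\frac{\<X\theta'-m,W_v\>}v-\frac{\|X\theta'-m\|^2}{2v}\Big\}.
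\]
Put $D=\imath_1-\imath_{1+\zeta}$. The process $\lambda\mapsto\lambda W_{1/\lambda}$ is a Brownian motion, and $\E[m|y_v,X]-m=W_v-v\psi_v$. It\^o's formula in $\lambda=1/v$ gives the pointwise identity of \cite{VW},
\begin{equation}\label{eq:ito}
D=\frac12\int_1^{1+\zeta}\|\psi_v-W_v/v\|^2\,\de v+{\cal M},
\end{equation}
where ${\cal M}$ is a stochastic integral with mean zero and $\E{\cal M}^2=\int_1^{1+\zeta}B_\pi(v)v^{-2}\de v\le\zeta\R(K)\le n$. In particular, $\E D\le\zeta\R(K)/2$ for every such prior.

\emph{Step 1: the conditional mean of $D$.} Let $A$ be the set of $\theta$ with $\E[D|\theta]>\zeta\R(K)/2+x$, and suppose $\pi(A)>0$. Replacing $\pi$ by $\pi(\cdot|A)$ subtracts from $\imath_v$ the log-likelihood ratio of the two mixtures. Given $A$, the mean of this term is a Kullback--Leibler divergence, which lies in $[0,\log(1/\pi(A))]$. Applying the bound on $\E D$ to $\pi(\cdot|A)$, we get
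\[
\zeta\R(K)/2+x\le\E[D|A]\le\zeta\R(K)/2+\log(1/\pi(A)).
\]
Thus $\pi(A)\le e^{-x}$, and $\E(\E[D|\theta]-\zeta\R(K)/2)_+\le1$.

\emph{Step 2: the conditional variance.} Fix $v\in[1,2]$, and let $\imath_v^{(k)}$ be computed without observation $k$. Then
\[
\imath_v-\imath_v^{(k)}=-\tfrac12\log(2\pi v)-W_{v,k}^2/(2v)-\log f_k(y_{v,k}),
\]
where $f_k\le1$ is the predictive density of $y_{v,k}$ given $X$ and the other responses. Let $\widetilde y_k$ be the least squares prediction over $K_{\bar s}$ from the other observations. Lemma \ref{lem:ls} gives $\E(y_{v,k}-\widetilde y_k)^2\le C$. With $g_k(x)=\frac12e^{-|x-\widetilde y_k|}$, we have
\[
0\le-\log f_k(y_{v,k})\le\log2+|y_{v,k}-\widetilde y_k|+\Big(\log\frac{g_k}{f_k}(y_{v,k})\Big)_+ .
\]
The ratio $g_k/f_k$ has mean one under the mixture, so the last term exceeds $x$ with probability at most $e^{-x}$. Hence $\E(\imath_v-\imath_v^{(k)})^2\le C$. Given $\theta$, the observations are independent. The Efron--Stein inequality therefore yields $\E\Var(\imath_v|\theta)\le Cn$, and so $\E|D-\E[D|\theta]|\le C\sqrt n$.

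Substituting both steps in \eqref{eq:ito} proves the lemma.
\end{proof}

To prove the proposition, it suffices to take $s=\|\theta\|_0$. By Lemma \ref{lem:mm}, we may fix a finitely supported prior on $(\theta,\sigma)$ and bound its Bayes risk. The label $S=(\|\theta\|_0,\sigma)$ takes at most $Cn^2$ values.

Set $\zeta=n^{-1/3}$ and let $W'$ be a further independent Brownian motion. For $0\le a\le\zeta$, let $\chi_a$ be the score of $y+W'_a$ given $X$, and let $\chi^S_a$ be its score given $(X,S)$. Neither involves column $i$, and $\chi_a=\E[\chi^S_a|y+W_a',X]$. Since $\sigma\ge1$, we may absorb the noise in excess of unit variance into $m$ and apply \eqref{eq:facts} and \eqref{eq:side}. This gives
\begin{equation}\label{eq:label}
\int_0^\zeta\E\|\chi_a^S-\chi_a\|^2\de a=\int_0^\zeta\big(\E\|\chi^S_a\|^2-\E\|\chi_a\|^2\big)\de a\le2\,\Ent(S)\le C\log n .
\end{equation}
Now condition on $S$ and divide the responses by $\sigma$. Put $v=1+a/\sigma^2$ and $W_v=(w+W'_a)/\sigma$. Then $\sigma\chi^S_a$ is the score $\psi_v$ for a prior on $K^i_s$, and
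\[
\sigma\chi_a-w/\sigma=(\psi_v-W_v/v)+\sigma(\chi_a-\chi^S_a)+(W_v/v-W_1).
\]
Average over $a\in[0,\zeta]$. The first term has mean square at most $n$, and Lemma \ref{lem:conc} applies to it with $\zeta/\sigma^2$ in place of $\zeta$. The other two have mean squares at most $C\zeta^{-1}\log n$ and $\zeta n$, which are $O(n^{2/3})$. Expanding the square and using Cauchy--Schwarz,
\[
\E\Big(\frac1\zeta\int_0^\zeta\|\sigma\chi_a-w/\sigma\|^2\de a-\R(K^i_s)\Big)_+\le Cn^{5/6}.
\]
The average of $\chi_a$ over $a$ and $W'$ is a function of $(y,X_{-i})$. By Jensen's inequality, its Bayes risk obeys the same bound. \qed

\subsection{Proof of Theorem \ref{thm:main}$(b)$}\label{sec:pfb}

Both $r_1$ and $r_2$ are functions of $(y,X_{-i})$. Validity follows from Lemma \ref{lem:Z} and a union bound. For the power, fix $\theta\in K_{s_0}$ and $\sigma>0$, and write $\R=\R(K_{s_0})\ge\R(K^i_{s_0})$.

\emph{Accuracy of $r_1$ under $\prob_{\theta^\circ}$.} We have $\widehat\sigma\le\|w\|/\sqrt n$. Given $X$, the residual of $y$ on a fixed set of at most $\bar s$ columns is Gaussian in dimension $d\ge n/L$, with covariance $\sigma^2\id$. Its norm is at most $x\sigma\sqrt d$ with probability at most $\prob(\chi^2_d\le x^2d)\le(x\sqrt e)^d$. A union bound over $e^{Ln}$ sets gives $c_1\in(0,1)$ such that $c_1\sigma\le\widehat\sigma\le2\sigma$, except with probability $Ce^{-cn}$.

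Take $L_1=4/c_1$. On this event $\sigma/\tau\in[1,L_1]$, which leaves at most $C$ possible values of $\tau$. For each of them, rounding $\sigma/\tau$ down to a multiple of $1/n$ changes the law of the data by at most $C/\sqrt n$ in total variation. Proposition \ref{pro:univ}, Markov's inequality and a union bound show that the event
\[
E=\big\{\dist\big((y-X\theta^\circ)/\sigma,\reals r_1\big)^2>\R+n^{11/12}\big\}
\]
satisfies $\prob_{\theta^\circ}(E)\le Cn^{-1/12}$.

\emph{The case $nt^2\le(\log n)/(48L^2)$.} The second moment of $\de\prob_\theta/\de\prob_{\theta^\circ}$ under $\prob_{\theta^\circ}$ is
\[
(1-2t^2\Omega_{ii}\Sigma_{ii})^{-n/2}\le e^{2L^2nt^2}\le n^{1/24}.
\]
By Cauchy--Schwarz, $\prob_\theta(E)\le Cn^{-1/48}$. Under $\prob_\theta$, the vector $(y-X\theta^\circ)/\sigma$ differs from $z$ by $\theta_iX\gamma/\sigma$, whose mean square norm is at most $C\log n$. Also $z\sim\normal(0,(1+t^2)\id)$. Therefore, except with probability $Cn^{-1/48}$,
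\[
\frac{\<z,r_1\>^2}{\|r_1\|^2}=\|z\|^2-\dist(z,\reals r_1)^2\ge\neff-Cn^{11/12}.
\]
On this event, by Lemma \ref{lem:Z}, $\Z(r_1)$ is conditionally Gaussian with variance $1-O(n^{-1}\log n)$ and with mean at least $|t|\sqrt{\neff}-Cn^{-c}$ in absolute value. By concavity of $G$ in $\alpha$, for $|\theta_i|\ge\mu$ we get
\[
\prob_\theta(P_i\le\alpha)\ge G\big((1-\eta)\alpha,|t|\sqrt{\neff}\big)-Cn^{-c}\ge G_*-\eta-Cn^{-c}.
\]

\emph{The case $nt^2>(\log n)/(48L^2)$.} Apply Lemma \ref{lem:ls} to $\theta^\circ$ and the first $n_1$ rows. It gives $\|\widetilde\theta-\theta\|\le C\sigma(1+|t|)$, except with probability $Ce^{-cn}$. Given these observations, the pairs $(u_k,r_{2,k})$, $k>n_1$, are i.i.d.\ centered Gaussian with covariance $\sigma t$. Their correlation $\varrho$ thus satisfies $|\varrho|\ge c\min(|t|,1)$.

Conditionally, $\Z(r_2)$ has the law of $\varrho(\chi^2_{n-n_1})^{1/2}+(1-\varrho^2)^{1/2}Z$, and $n-n_1\ge n/(3L)$. Hence there is $c_2>0$ such that $|\Z(r_2)|\ge c_2\sqrt{\log n}$, except with probability $Cn^{-c}$. Choose $c_0=c_2^2/4$. Since $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, on this event $P_i\le n^{-c_0}\le\alpha$. \qed

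\subsection{Proof of Theorem \ref{thm:main}$(a)$}

We set $\sigma=1$ and prove three lemmas. The first shows that setting aside a small fraction of the non-zero coordinates has little effect.

\begin{lemma}\label{lem:cont}
For $1\le k\le s\le\bar s$, we have $\J(K^i_{s-k})\le\J(K_s)+Cn(k/s)^{1/3}$.
\end{lemma}
\begin{proof}
Put $x=k/s$ and $\zeta=\sqrt x$, and let $\pi$ be finitely supported on $K_s$. Choose a set $T=T(\theta)$ of size $k$ such that setting the entries in $T$ to zero leaves a vector in $K^i_{s-k}$. Reveal $S=(T,V)$, where $V=X_T\theta_T+\sqrt\zeta\,g$ and $g$ is an independent standard Gaussian vector.

The vector $y_v-V$ is an observation with noise $W_v-\sqrt\zeta g$, from a prior $\pi'$ on $K^i_{s-k}$. Conditioning only on $(y_v-V,X)$ and using \eqref{eq:cone} gives
\[
J_{\pi|S}(v)\ge J_{\pi'}(v+\zeta)\ge\J(K^i_{s-k})/(v+\zeta).
\]
Integrating over $[1,1+\zeta]$ and using \eqref{eq:side},
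\begin{equation}\label{eq:cont}
\frac{\zeta\,\J(K^i_{s-k})}{2(1+2\zeta)}\le\frac\zeta2J_\pi(1)+I(S;y_1|y_{1+\zeta},X).
\end{equation}
Let $\widetilde\theta$ be the least squares fit to $y_{1+\zeta}$ over $K_{\bar s}$. As $T$ is independent of $X$, we have $\E\|X_T\|_{\rm op}^4\le Cn^2$. Lemma \ref{lem:ls} then gives $\E\|X_T(\theta-\widetilde\theta)_T\|^2\le Cn$. Outside the $k$-dimensional column space of $X_T$, the vector $V$ is independent noise. The Gaussian maximum entropy bound on that space gives
\[
I(S;y_1|y_{1+\zeta},X)\le\Ent(T)+h(V|y_{1+\zeta},X,T)-h(\sqrt\zeta g)
\le k\log\frac{ep}k+\frac k2\log\Big(1+\frac{Cn}{k\zeta}\Big).
\]
By \eqref{eq:A} and $k\le xn$, this is at most $Cnx\log(e/x)$. Substitute in \eqref{eq:cont} and take the infimum over $\pi$.
\end{proof}

The second lemma identifies the testing problem under a least favorable prior.

\begin{lemma}\label{lem:lan}
For $s\le\bar s$ there is a finitely supported prior $\pi$ on $K^i_s$ with the following property. Let $Q_t$ be the law of $(Xb+tu+w,X)$ with $b\sim\pi$. If $t\ge0$, $nt^2\le L^3$ and a test $\varphi$ has $Q_0\varphi\le\alpha'\le1$, then
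\[
\tfrac12(Q_t\varphi+Q_{-t}\varphi)\le G\big(\alpha',t\sqrt{\J(K^i_s)}\big)+Cn^{-c}.
\]
\end{lemma}
\begin{proof}
Write $\R=\R(K^i_s)$ and $\J=n-\R$.

\emph{Step 1: the prior.} Let $v_0=1-1/n$, and choose a finitely supported prior with $B(v_0)\ge v_0\R-1/n$. Since $B(1)\le\R$, some $v\in(v_0,1)$ has $B'(v)\le\R+1$. Let $\pi$ be this prior scaled by $v^{-1/2}$. Work under $Q_0$, and put $\widehat w=\E[w|y,X]$ and $d=w-\widehat w$. By \eqref{eq:facts},
\begin{equation}\label{eq:lfp}
\E\|d\|^2\ge\R-2,\qquad \E\|\Cov(w|y,X)\|_F^2\le n+1 .
\end{equation}
The posterior depends only on $(y,X_{-i})$, which is independent of $u$.

\emph{Step 2: concentration.} Take $r^\circ$ from Proposition \ref{pro:univ}. By orthogonality,
\[
\E\|r^\circ-\widehat w\|^2=\E\|r^\circ-w\|^2-\E\|d\|^2\le Cn^{5/6}.
\]
The proposition and Cauchy--Schwarz then give $\E(\|d\|^2-\R)_+\le Cn^{11/12}$. Combining this with \eqref{eq:lfp} and the identity $\|\widehat w\|^2=\E[\|w\|^2-\|d\|^2\,|\,y,X]$, we obtain
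\begin{equation}\label{eq:norms}
\E\big|\|d\|^2-\R\big|+\E\big|\|\widehat w\|^2-\J\big|\le Cn^{11/12}.
\end{equation}

\emph{Step 3: the likelihood ratio.} For either sign of $t$,
\[
\frac{\de Q_t}{\de Q_0}=e^{t\<u,\widehat w\>-t^2\|u\|^2/2}\ \E\big[e^{t\<u,d\>}\,\big|\,y,X\big].
\]
Let $\chi(d)$ be the indicator of $|\|d\|^2-\R|\le n^{23/24}$, and set
\[
F=\E\big[\chi(d)\,e^{t\<u,d\>-t^2\|d\|^2/2}\,\big|\,y,X\big].
\]
Integrate over $u$ with $(y,X_{-i})$ fixed. The mean of $F$ is the posterior mean of $\chi(d)$. Its variance is the posterior mean of $\chi(d)\chi(d')(e^{t^2\<d,d'\>}-1)$, where $d,d'$ are independent posterior draws. The last expression is at most $C|\<d,d'\>|/n$, and $\E\<d,d'\>^2\le n+1$ by \eqref{eq:lfp}. Together with \eqref{eq:norms}, this gives $\E|F-1|\le Cn^{-1/24}$.

Let $Z=\Z(\widehat w)\sim\normal(0,1)$ and $\Lambda_t=\exp(t\sqrt\J\,Z-t^2\J/2)$. We have
\[
\frac{\de Q_t}{\de Q_0}\ge F\exp\Big\{t\|\widehat w\|Z-\frac{t^2}2\big(\|u\|^2-\R+n^{23/24}\big)\Big\}.
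\]
By \eqref{eq:norms} and Markov's inequality, the right side is at least $(1-Cn^{-c})\Lambda_t$, except with $Q_0$-probability $Cn^{-c}$. Since $\E\Lambda_t=1$ and $\E\Lambda_t^2\le C$, it follows that $Q_t(1-\varphi)\ge\E[(1-\varphi)\Lambda_t]-Cn^{-c}$. Equivalently, $Q_t\varphi\le\E[\varphi\Lambda_t]+Cn^{-c}$.

Finally, $(\Lambda_t+\Lambda_{-t})/2$ is non-decreasing in $|Z|$. The Neyman--Pearson lemma bounds $\E[\varphi(\Lambda_t+\Lambda_{-t})/2]$ by $G(\alpha',t\sqrt\J)$.
\end{proof}

From now on we assume that $\omega$ is smaller than a constant depending on $L$, since otherwise part $(a)$ is trivial. Note that
\[
1/n\le1/s_0\le L\omega,\qquad \|\gamma\|_1\le L\omega s_0,\qquad \|\gamma\|\le L^2 .
\]
The third lemma shows that a small random perturbation of the coefficients looks like extra noise.

\begin{lemma}\label{lem:round}
Let $a=\sqrt{\omega/n}$. Let $\Delta$ be independent of $(X,w)$, with independent centered entries satisfying $|\Delta_j|\le a$ and $v_j\equiv\E\Delta_j^2\le a\mu|\gamma_j|$. Put $\rho=\sum_j\Sigma_{jj}v_j$. Then the laws of $(X\Delta+w,X)$ and $(\sqrt{1+\rho}\,w,X)$ are within $C\omega^{1/4}$ in total variation.
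\end{lemma}
\begin{proof}
We have $\sum_jv_j\le C\omega$ and $n^2\sum_jv_j^2\le C\omega$. The quadratic form $\<\Delta,\Sigma\Delta\>$ has mean $\rho$ and variance at most $2a^2\sum_{j,l}\Sigma_{jl}^2v_j\le C\omega^2/n$. Hence the event
\[
E=\big\{|\<\Delta,\Sigma\Delta\>-\rho|\le\sqrt{\omega/n},\ \ L\|\Delta\|^2\le1/2\big\}
\]
has probability at least $1-C\omega$. Condition $\Delta$ on $E$, and change the noise variance from $1$ to $1+\rho-\<\Delta,\Sigma\Delta\>$. By Pinsker's inequality, the total cost is at most $C\sqrt\omega$.

Given $\Delta$, the pairs $(\Omega x_k,y_k)$ are now i.i.d.\ centered Gaussian with covariance
\[
\begin{pmatrix}\Omega&\Delta\\ \Delta^{\sf T}&1+\rho\end{pmatrix}.
\]
The target law has the same form with $\Delta=0$. Both arise from the corresponding laws with $\Omega$ replaced by $\id/L$, by adding independent $\normal(0,\Omega-\id/L)$ noise to the first block. It is therefore enough to treat $\Omega=\id/L$.

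In that case, a Gaussian integral shows that the chi-square divergence of the mixture from the target is
\[
\E\Big[\Big(1-\frac{L\<\Delta,\Delta'\>}{1+\rho}\Big)^{-n}\,\Big|\,\Delta,\Delta'\in E\Big]-1\le\frac{\E e^{|U|}}{\prob(E)^2}-1,\qquad U\equiv2Ln\<\Delta,\Delta'\>,
\]
where $\Delta'$ is an independent copy of $\Delta$. The variable $U$ is a sum of independent centered terms bounded by $2L\omega$, and $\E U^2\le C\omega$. Thus $\E e^{2|U|}\le C$, and $\E e^{|U|}-1\le\E[|U|e^{|U|}]\le C\sqrt\omega$. Total variation is at most the square root of the chi-square divergence, which proves the claim.
\end{proof}

We now prove part $(a)$. Let $k=\lceil\omega^{1/4}s_0\rceil$, and draw $b$ from the prior of Lemma \ref{lem:lan} with $s=s_0-k$. Form $\xi$ by rounding each $\mu\gamma_j$, independently and without bias, to one of the two neighboring multiples of $a=\sqrt{\omega/n}$. Then
\[
\xi_i=0,\qquad \Var(\xi_j)\le a\mu|\gamma_j|,\qquad \E\|\xi\|_0\le\mu\|\gamma\|_1/a\le C\sqrt\omega\,s_0 .
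\]
With an independent copy $\xi'$, define
\[
\theta^0=b+(\xi-\xi')/\sqrt2,\qquad \theta^\pm=b\pm(\mu e_i-\xi).
\]
We have $\theta_i^0=0$ and $\theta^\pm_i=\pm\mu$. By Markov's inequality, all three vectors are $s_0$-sparse except with probability $C\omega^{1/4}$. With $t=\mu/\sqrt{\Omega_{ii}}$,
\[
X\theta^0=Xb+X(\xi-\xi')/\sqrt2,\qquad X\theta^\pm=Xb\pm tu\mp X(\xi-\mu\gamma).
\]
The three perturbations satisfy Lemma \ref{lem:round} with the same $\rho$. Adding $Xb$ or $Xb\pm tu$ to the response cannot increase total variation. So the three data laws are within $C\omega^{1/4}$ of $Q_0,Q_t,Q_{-t}$, each with independent $\normal(0,\rho\id)$ noise added to $y$.

Take a test of level $\alpha$ on $K^i_{s_0}$, and regard the added noise as part of its randomization. By Lemma \ref{lem:lan}, its worst-case power is at most
\[
G\Big(\min\{1,\alpha+C\omega^{1/4}\},\ t\sqrt{\J(K^i_{s_0-k})}\Big)+C\omega^c .
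\]
Lemma \ref{lem:cont} gives $\J(K^i_{s_0-k})\le\neff+Cn\omega^{1/12}$. Since $\alpha\ge1/L$, the concavity and Lipschitz properties of $G$ bound the last display by $G_*+C\omega^c$. \qed

\subsection{Proof of Proposition \ref{pro:costa}}

On a fixed support of size $s_0$ the minimax risk is $s_0$, which gives the upper bound.

For the lower bound, fix $X$ and a finitely supported prior on $K_{s_0}$, and put $N=\binom p{s_0}$. Given a set of size $s_0$ containing the support, $y_v$ is pure noise in $n-s_0$ directions, and the entropy of its remaining component is non-decreasing in $v$. Hence, for $v>1$,
\[
h(y_v)-h(y_1)\ge\tfrac12(n-s_0)\log v-\log N .
\]
Costa's theorem \cite{Costa} states that $v\mapsto e^{2h(y_v)/n}$ is concave. Its derivative at $1$ is $e^{2h(y_1)/n}J(1)/n$. Therefore
\[
\frac{J(1)}n\ge\frac{v^{1-s_0/n}N^{-2/n}-1}{v-1}.
\]
For $v=(N^{2/n}n/s_0)^{n/(n-s_0)}$, the right side is at least $(n/s_0-1)/v$, which is the stated bound divided by $n$. Average over $X$ and take the infimum over priors. \qed

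\subsection{Proof of Theorem \ref{thm:std}}

Set $\sigma=1$, and choose $L$ so that \eqref{eq:A} holds for all sparsities $s_0+o(p)$. Since $\omega=1/s_0$, it suffices by Theorem \ref{thm:main} to prove $\neff/n\to q_*$.

We use the replica formula, in the generality of \cite[Theorem 1]{BKMMZ}. Let $X'$ be an $n'\times p'$ standard Gaussian matrix with $n'/p'\to\delta'>0$, and let $\vartheta$ have i.i.d.\ entries from a law $\nu$ with finite third moment. Then
\[
\frac1{p'}I\big(\vartheta;X'\vartheta/\sqrt{n'}+W_v\,\big|\,X'\big)\to\min_{q>0}\Big\{I_\nu(q)+\frac{\delta'}2\big(vq-1-\log(vq)\big)\Big\}.
\]
We apply it with $n'/p\to\delta-a$ and $p'/p\to1-a$, where $0\le a\le\eps$, and with coefficients $\vartheta/\sqrt n$. After rescaling the noise, it reads
\begin{equation}\label{eq:rs}
\frac{H(v)}p\to\min\Psi_{\nu,a,v}-\min\Psi_{\nu,a,1},\qquad
\Psi_{\nu,a,v}(q)\equiv(1-a)I_\nu(q)+\frac{\delta vq}2-\frac{\delta-a}2\log q .
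\end{equation}

\emph{Upper bound.} Let $q$ minimize $\Psi_\nu=\Psi_{\nu,0,1}$ for some $\nu\in\cF_\eps$, and let the $\sqrt n\,\theta_j$ be i.i.d.\ with law $\nu$. By \eqref{eq:rs}, $H(v)\le n(v-1)q/2+o(n)$ for $v>1$.

Reveal $\|\theta\|_0$, which has entropy at most $\log(p+1)$. For a suitable $k=o(p)$, it is at most $s_0+k$ with probability tending to one. Lemma \ref{lem:cont} gives $\J(K_{s_0+k})\ge\neff-o(n)$. Hence \eqref{eq:side} and \eqref{eq:cone} give $H(v)\ge\frac12\neff\log v-o(n)$. Letting $v\downarrow1$, we obtain $\limsup\neff/n\le q$.

\emph{A scalar inequality.} Let $\nu$ be finitely supported with $(1-a)\nu(\{0\})\ge1-\eps$, and let $v>1$. We claim that
\begin{equation}\label{eq:scalar}
\min\Psi_{\nu,a,v}-\min\Psi_{\nu,a,1}\ge\frac{\delta(v-1)q_*}{2v}.
\end{equation}
If $q_0$ minimizes $\Psi_{\nu,a,v}$, the left side is at least $\delta(v-1)q_0/2$. Fix $v'>v$ and let $\nu'=(1-a)\nu+a\normal(0,A^2)\in\cF_\eps$. Revealing the mixture component shows that
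\[
\mmse_{\nu'}(q)\ge(1-a)\mmse_\nu(q)+a/(q+A^{-2}).
\]
For large $A$, it follows that $\Psi_{\nu',0,v'}-\Psi_{\nu,a,v}$ is increasing on $[q_0,\infty)$. So $\Psi_{\nu',0,v'}$ has a minimizer $q'\le q_0$. Then $v'q'$ minimizes $\Psi_{\nu''}$, where $\nu''$ is $\nu'$ scaled by $1/\sqrt{v'}$. Thus $q_*\le v'q_0$, and \eqref{eq:scalar} follows as $v'\downarrow v$.

\emph{Lower bound.} Work along a subsequence on which $\neff/n$ tends to its lower limit. Choose finitely supported priors $\pi$ on $K_{s_0}$ with $J_\pi(1)\le\neff+1$. The Bayes risk is concave in the prior, so we may take them exchangeable. Fix $v\in(1,2]$ and a large integer $\ell$, and write $\vartheta=\sqrt n\,\theta$.

By Lemma \ref{lem:ls}, some function $\widetilde\vartheta$ of $(y_v,X)$ has $\E\|\widetilde\vartheta-\vartheta\|_1\le Cp$. Averaging over thresholds in $[0,\ell]$, we find $A\le\ell$ such that $T=\{j:|\vartheta_j|>A\}$ and $\{j:|\widetilde\vartheta_j|>A\}$ differ in at most $Cp/\ell$ places in expectation. Hence $\Ent(T|y_v,X)\le p\,h_2(C/\ell)$, where $h_2$ is the binary entropy.

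Round the entries outside $T$ towards zero, to multiples of $1/\ell$, and let $\widehat\nu$ be their empirical law. It takes polynomially many values. By \eqref{eq:side}, there is a value of $(T,\widehat\nu)$ whose conditional prior $\pi'$ satisfies
\[
H_\pi(v)\ge H_{\pi'}(v)-p\,h_2(C/\ell)-o(p).
\]
Along a further subsequence, $|T|/p\to a\le\eps$ and $\widehat\nu\to\nu$, with $(1-a)\nu(\{0\})\ge1-\eps$.

Project the data onto the orthogonal complement of the columns of $X_T$. This gives a standard Gaussian model with $n-|T|$ rows and coefficients $\theta_{T^c}$. Its score is a conditional expectation of a projection of the original score, so $H(v)$ does not increase.

By exchangeability, the rounded vector is uniform among the vectors with empirical law $\widehat\nu$. It can be coupled with an i.i.d.\ sample $\vartheta'$ from $\nu$ so that they differ in $o(p)$ places in expectation. Thus $\E\|\vartheta_{T^c}-\vartheta'\|^2\le p/\ell^2+o(p)$, and the corresponding mean vectors $m,m'$ obey the same bound.

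Along the segment from $m$ to $m'$, the derivative of the output entropy is $\E\<\psi,m'-m\>$, where $\psi$ is the current score. At noise variance at least one, $\E\|\psi\|^2\le n$. So replacing $m$ by $m'$ changes $H(v)$ by at most $Cp/\ell+o(p)$ (compare \cite{PW}). Now \eqref{eq:cone}, \eqref{eq:rs} and \eqref{eq:scalar} give
\[
\frac{v-1}2(\neff+1)\ge H_\pi(v)\ge\frac{n(v-1)q_*}{2v}-p\,h_2(C/\ell)-\frac{Cp}\ell-o(p).
\]
Divide by $n$ and let $p\to\infty$, then $\ell\to\infty$, then $v\downarrow1$. \qed

\subsection{Proof of Corollary \ref{cor:std}}

Let $U=\Var(Z|Y)$ in the scalar channel, and let $g(q)=q\,\mmse_\nu(q)=\E U$. Then
\[
2q\Psi_\nu'(q)=g(q)-\delta(1-q),\qquad qg'(q)=\E U-\E U^2 .
\]
The class $\cF_\eps$ is scale invariant, so $g\le M_*$. Every stationary point of $\Psi_\nu$ is therefore at least $1-M_*/\delta$.

\emph{Equality for $\delta\ge\delta_0$.} We have $U\le\E[Z^2|Y]$, and $x\mapsto x(x-\lambda)_+$ is convex and non-decreasing on $[0,\infty)$. By Jensen's inequality, $\E U^2\le\lambda\E U+\E[Z^2(Z^2-\lambda)_+]$. Hence $qg'(q)\ge M_*-\delta_0$.

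Take any $\nu\in\cF_\eps$, and put $M'=\mmse_\nu(1)$ and $q_0=1-M'/\delta>0$. Rescale $\nu$ so that $g(q_0)=M'$. Then $g(q)-\delta(1-q)$ vanishes at $q_0$. For $q\ge q_0$, its derivative is at least $(\delta-M'+M_*-\delta_0)/q_0\ge0$. So $\Psi_\nu$ has a minimizer in $(0,q_0]$. Letting $M'\to M_*$ proves equality.

\emph{The strict upper bound.} Let $\nu$ mix a point mass at zero and $\normal(0,A^2)$, with weights $1-\eps$ and $\eps$. Let $\varpi(Y)$ be the posterior probability of the Gaussian component, and let $b=qA^2/(1+qA^2)$. Then
\[
g(q)=\eps b+b^2\,\E[\varpi(1-\varpi)Y^2].
\]
Uniformly over $q\in[1-\eps/\delta,1]$ and $1\le|Y|\le2$, we have $\varpi\asymp1/A$ and $b=1-O(A^{-2})$. So $g>\eps$ on this interval when $A$ is large. Then $\Psi_\nu'>0$ on $[1-\eps/\delta,\infty)$, and $q_*<1-\eps/\delta$.

\emph{The strict lower bound.} Proposition \ref{pro:costa} gives $q_*>0$, so it remains to show $M_*<M$. Let $f$ be minimax soft thresholding, whose threshold is positive because $\eps<1$. Suppose that $\mmse_{\nu_k}(1)\to M$ for some $\nu_k\in\cF_\eps$. The density of $Y$ is at least $1-\eps$ times the standard normal density. By orthogonality, the posterior means $f_k$ then converge to $f$ in $L^2$ on bounded intervals.

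The functions $\exp\int_0^yf_k$ are moment generating functions of probability laws, and they converge locally uniformly to $\exp\int_0^yf$. Their entire extensions are thus locally bounded, and by Montel's theorem the limit is analytic. But it is constant near zero without being constant, a contradiction. \qed

\subsection{Proof of Proposition \ref{pro:amp}}

Let $f_0$ be a minimax denoiser. Its pointwise risk $R_0$ satisfies $(1-\eps)R_0(0)+\eps\sup_xR_0(x)\le M_*$. In particular, $f_0(y)-y$ is bounded in $L^2$ uniformly over unit intervals. For $\zeta>0$, define
\[
f(y)=\sqrt{1+\zeta}\ \E f_0\Big(\frac{y+\sqrt\zeta Z}{\sqrt{1+\zeta}}\Big).
\]
Then $f(y)-y$ is a Gaussian convolution of such a function, so $f$ is smooth and Lipschitz. By Jensen's inequality and scaling, its risk is at most $(1+\zeta)M_*$ for every law with mass at least $1-\eps$ at zero.

Set $\sigma=1$, and let $\Theta$ have the limiting law. Convergence in second moment forces $\max_j|\theta_j|\to0$. With $A=X_{-i}/\sqrt n$, we have $y=A(\sqrt n\,\theta_{-i})+z$, where $z\sim\normal(0,(1+\theta_i^2)\id)$ is independent of $A$. Define $f_k(x)=\tau_kf(x/\tau_k)$, where
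\[
\tau_1^2=1+\E\Theta^2/\delta,\qquad \tau_{k+1}^2=1+\E[f_k(\Theta+\tau_kZ)-\Theta]^2/\delta .
\]
Starting from $\vartheta^1=0$ and $r^1=y$, iterate
\[
\xi^k=\vartheta^k+A^{\sf T}r^k,\qquad \vartheta^{k+1}=f_k(\xi^k),\qquad r^{k+1}=y-A\vartheta^{k+1}+\frac{r^k}n\sum_jf_k'(\xi^k_j).
\]
The state evolution theorem \cite[Theorem 2]{BM} states that the empirical law of the pairs $(z_j,r^k_j-z_j)$ converges, with its second moments, to that of independent centered Gaussians with variances $1$ and $\tau_k^2-1$. Hence $\<z,r^k\>^2/(n\|r^k\|^2)\to\tau_k^{-2}$ in probability.

Finally, $\tau_{k+1}^2\le1+(1+\zeta)M_*\tau_k^2/\delta$. So $\tau_k^{-2}>q$ for small $\zeta$ and large $k$. Lemma \ref{lem:Z} with $r=r^k$ gives both the level and the power. \qed

\begin{thebibliography}{99}\small
\bibitem{JM} A.~Javanmard and A.~Montanari, ``Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014. arXiv:1301.4240.
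\bibitem{ZZ} C.-H.~Zhang and S.~Zhang, ``Confidence intervals for low dimensional parameters in high dimensional linear models,'' \emph{J. R. Stat. Soc. B}, vol.~76, 2014.
\bibitem{GBRD} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure, ``On asymptotically optimal confidence regions and tests for high-dimensional models,'' \emph{Ann. Statist.}, vol.~42, 2014.
\bibitem{JMci} A.~Javanmard and A.~Montanari, ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014.
\bibitem{JM18} A.~Javanmard and A.~Montanari, ``Debiasing the Lasso: optimal sample size for Gaussian designs,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{BZ22} P.~Bellec and C.-H.~Zhang, ``De-biasing the Lasso with degrees-of-freedom adjustment,'' \emph{Bernoulli}, vol.~28, 2022.
\bibitem{vdG} S.~van de Geer, ``On the asymptotic variance of the debiased Lasso,'' \emph{Electron. J. Stat.}, vol.~13, 2019.
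\bibitem{CG} T.~Cai and Z.~Guo, ``Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity,'' \emph{Ann. Statist.}, vol.~45, 2017.
\bibitem{XH} J.~Xie and D.~Huang, ``Linear functional testing with general loadings in sparse regression: separation rates and computational barriers,'' arXiv:2605.21360, 2026.
\bibitem{MM} L.~Miolane and A.~Montanari, ``The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{BZ23} P.~Bellec and C.-H.~Zhang, ``Debiasing convex regularized estimators and interval estimation in linear models,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{CFJL} E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv, ``Panning for gold: model-X knockoffs for high dimensional controlled variable selection,'' \emph{J. R. Stat. Soc. B}, vol.~80, 2018.
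\bibitem{LKJR} M.~Liu, E.~Katsevich, L.~Janson, and A.~Ramdas, ``Fast and powerful conditional randomization testing via distillation,'' \emph{Biometrika}, vol.~109, 2022.
\bibitem{WJ} W.~Wang and L.~Janson, ``A high-dimensional power analysis of the conditional randomization test and knockoffs,'' \emph{Biometrika}, vol.~109, 2022.
\bibitem{KR} E.~Katsevich and A.~Ramdas, ``On the power of conditional independence testing under model-X,'' \emph{Electron. J. Stat.}, vol.~16, 2022.
\bibitem{Costa} M.~Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inform. Theory}, vol.~31, 1985.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.
\bibitem{PP} M.~Payar\'o and D.~Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.
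\bibitem{VW} K.~Venkat and T.~Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, 2012.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, 2016.
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{DF} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
\bibitem{CL} T.~Cai and M.~Low, ``Minimax estimation of linear functionals over nonconvex parameter spaces,'' \emph{Ann. Statist.}, vol.~32, 2004.
\bibitem{ITV} Y.~Ingster, A.~Tsybakov, and N.~Verzelen, ``Detection boundary in sparse regression,'' \emph{Electron. J. Stat.}, vol.~4, 2010.
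\bibitem{RP} G.~Reeves and H.~Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524, 2016.
\bibitem{DJM} D.~Donoho, I.~Johnstone, and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, 2012.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, and J.~Tropp, ``Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol.~53, 2011.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.
\end{thebibliography}

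\end{document}
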